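# The Worst-Case Value of Deception against a Greedy Attacker: A Budget Threshold at Which a Fake Target Counts as Two Traps

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoys allow a defender to win a reachability game from states that are otherwise losing. Kulkarni, Cohen, Kamhoua and Fu model two kinds of decoys, traps and fake targets, and call the fraction of losing states recovered the *value of deception*. We ask what a partial budget guarantees: if full protection takes $m$ decoys, what value can be secured in every game with $M$ traps and $N$ fake targets, where $M+N<m$? For their greedy attacker and the sure winning criterion, we find a sharp threshold. If $M+2N<m$, the optimal value can be arbitrarily small. If $M+2N\ge m$, it is always at least $1/2$, and an allocation achieving this can be found in polynomial time. If moreover $M\le N$, the worst-case value is exactly $(M+N)/m$. For the remaining budgets, we determine the worst-case unprotected fraction within a factor $e/2$, and find its exact limit in an explicit subrange. The proofs identify the worst-case value with an extremal quantity for set families. Under the almost-sure criterion, no partial budget guarantees a positive value.

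**Keywords:** Games on graphs, Hypergames, Strategic deception, Decoy allocation, Extremal set theory

## 1. Introduction

A defender who cannot stop an attacker by its own moves may still mislead it. In the model of Kulkarni, Cohen, Kamhoua and Fu [1], a defender (P1) places decoys in a reachability game played against an attacker (P2). A *trap* looks like an ordinary state, a *fake target* looks like a goal, and entering either ends the attack. P2 is *greedy*: each of its moves shortens the time within which it believes it can force a visit to a goal.

It is shown in [1] that a set of fake targets protects at least as much as the same set of traps, and it is observed that sufficiently many decoys protect everything. Neither fact tells a defender what a smaller budget is sure to achieve. We are therefore interested in the following question: *if full protection costs $m$ decoys, how much protection is guaranteed by fewer?*

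Let $\Gamma(m,M,N)$ be the infimum, over all games in which full protection costs $m$ decoys, of the best value of deception attainable with $M$ traps and $N$ fake targets. Let $u=m-M-N\ge1$ be the shortfall.

**Contributions.** Our results concern the greedy attacker unless stated otherwise.

First, we express $\Gamma$ exactly through an extremal problem on set families (Theorem 1). A random allocation that ignores almost all of the game protects each state with probability at least $\Gamma$.

Second, we show that there are three regimes (Theorem 2).

| Budget | Guarantee |
|---|---|
| $M+2N<m$ | $\Gamma=0$ |
| $M+2N\ge m$ and $M\le N$ | $\Gamma=\frac{M+N}{m}\ge\frac12$ |
| $M+2N\ge m$ and $M>N$ | $\frac2e\cdot\frac{u}{2N+u}\le 1-\Gamma\le\frac{u}{2N+u}\le\frac13$ |

Thus $m-1$ traps guarantee nothing, whereas $\lceil m/2\rceil$ fake targets guarantee half of the states.

Third, we find the exact limit of $\Gamma$ in the part of the last regime where the shortfall is small enough relative to the number of fake targets (Theorem 3).

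Finally, we give an algorithm that solves at most $2m$ hypergames and attains value at least $1/2$ whenever $M+2N\ge m$. For the same budgets, with $m\ge3$, the incremental algorithm of [1] can return a value arbitrarily close to zero.

**Related Work.** Trap allocation in games on graphs was studied in [2], and fake targets were added in [1]. Both papers analyze incremental placement under submodularity or supermodularity hypotheses on the game. Algorithms and hardness results for other decoy models appear in [3, 4, 5]. These works optimize an allocation in a given instance. We instead bound the optimum over all instances, and we know of no earlier result of this kind for the model of [1].

Our tools are classical. The duality between the sets that two players can force is familiar from positional game forms [6]. When $M=0$, our extremal problem is solved by the Erdős–Ko–Rado theorem [7]. Its dichotomy parallels the availability of quorum systems, where majority and singleton systems are optimal on opposite sides of failure probability $1/2$ [8]. For mixed budgets, we adapt Katona's cycle method [9] and use the Kruskal–Katona theorem [10, 11, 12].

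On the line $M+2N=m$, our problem is the maximum cut problem for Kneser graphs, studied by Poljak and Tuza [13]. One subcase of Theorem 2 needs a statement from their paper. Its published proof is reported to be incomplete [14, 15], so we prove it in the Appendix. We claim no priority for that statement, and the threshold does not depend on it.

Section 2 recalls the model, and Section 3 states the problem. Section 4 contains the main results. We close with two examples in Section 5 and a conclusion in Section 6.

## 2. Preliminaries

**Definition 1 (Reachability Game).** A reachability game is a finite directed graph whose states are divided between P1 and P2, together with a set $F$ of absorbing goal states. Every state has a successor, and the owner of the current state chooses the next one. P2 aims to visit $F$.

The *rank* $r(s)$ is the least number of steps within which P2 can force a visit to $F$ from $s$, and is $\infty$ if P2 cannot. Outside $F$, it equals one plus the minimum rank of a successor at a P2 state, and one plus the maximum at a P1 state. Let
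$$W=\{s:0<r(s)<\infty\}.$$
A successor $s'$ of $s\in W$ is *tight* if $r(s')=r(s)-1$. Every state of $W$ has a tight successor.

An *allocation* is a pair $(X,Y)$ of disjoint subsets of $W$, the traps and the fake targets. P1 knows the allocation. P2 is unaware of the decoys and believes that the goal set is $F\cup Y$. Let $r_Y$ be the rank for this goal set. Since $Y\subseteq W$, we have $r_Y\le r$, and the two ranks are finite at the same states. A successor $s'$ of a P2 state $s\in W\setminus Y$ is *greedy* if $r_Y(s')=r_Y(s)-1$.

**Definition 2 (Protected States).** The set $\mathsf{DSWin}(X,Y)$ of *protected* states is the least set that contains

- $X\cup Y$;
- every P1 state of $W$ with a protected successor;
- every P2 state of $W\setminus Y$ all of whose greedy successors are protected.

The *value of deception* is $\mathsf{VoD}(X,Y)=|\mathsf{DSWin}(X,Y)|/|W|$.

This is the stealthy deceptive sure winning region computed in [1, Section 4.3]. From it, P1 can force a visit to a decoy however the greedy attacker breaks ties.

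An *up-set* is a family of subsets of a finite set that is closed under taking supersets. Section 4.4 uses the following result.

**Fact 1 (Kruskal–Katona [10, 11]; Lovász [12]).** Let $\mathcal D$ be a family of $v$-sets and let $u\le v$. The number of $u$-sets contained in a member of $\mathcal D$ is at least the corresponding number for the first $|\mathcal D|$ $v$-sets in colexicographic order. If $|\mathcal D|\ge\binom{\xi}{v}$ for a real $\xi\ge v$, this number is at least $\binom{\xi}{u}$.

## 3. Problem Formulation

We call the states of rank $1$ *gateways* and denote their set by $B$. Their number is the cost of full protection.

**Proposition 1.** $\mathsf{VoD}(X,Y)=1$ if and only if $B\subseteq X\cup Y$.

*Proof.* Consider a gateway without a decoy. It is either a P1 state with all successors in $F$, or a P2 state with a greedy successor in $F$. Hence it is unprotected.

Conversely, let $B\subseteq X\cup Y$ and use induction on $r_Y$. A state $s\in W$ without a decoy has $r(s)\ge2$. If P1 owns $s$, a tight successor lies in $W$ and has smaller $r_Y$. If P2 owns $s$, the same holds for every greedy successor. ∎

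**Problem 1.** For $M,N\ge0$ with $u=m-M-N\ge1$, determine
$$\Gamma(m,M,N)=\inf_{\text{games with }|B|=m}\ \ \max_{|X|\le M,\ |Y|\le N}\mathsf{VoD}(X,Y).$$

The decoys may be placed anywhere in $W$, and the games may be arbitrarily large.

**Example 1 (Running Example).** Take three gateways $b_1,b_2,b_3$. A P2 state $g$ can move to any of them. For each $i<j$, a P1 state $s_{ij}$ can move to $b_i$ or $b_j$. A P2 state $h$ can move to any $s_{ij}$.

Traps at $b_1$ and $b_2$ protect $h$, but not $g$. A fake target at $b_1$ protects $g$, because it becomes the only greedy successor. It does not protect $h$, from which P2 can move to $s_{23}$. A fake target at $b_1$ together with a trap at $b_2$ protects both. Only this last allocation has $M+2N\ge m$.

## 4. Main Results

Section 4.1 attaches an up-set to each state, and Section 4.2 shows that these up-sets determine $\Gamma$. Sections 4.3 and 4.4 analyze the resulting extremal problem. Section 4.5 gives the placement algorithm, and Section 4.6 treats almost-sure winning.

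### 4.1 Effect of Decoys on the Gateways

Call a state *lured* if $r_Y(s)<r(s)$. Every lured state belongs to $W$.

**Lemma 1.** Under any allocation, every lured state is protected.

*Proof.* We use induction on $r_Y(s)$. If $r_Y(s)=0$, then $s\in Y$. Otherwise, if P1 owns $s$, a tight successor $s'$ satisfies
$$r_Y(s')\le r_Y(s)-1<r(s)-1=r(s').$$
If P2 owns $s$, every greedy successor $s'$ satisfies
$$r_Y(s')=r_Y(s)-1<r(s)-1\le r(s').$$
In both cases these successors are lured, and hence protected. ∎

**Definition 3 (Forcing Family).** For $s\in W$, define an up-set $\mathcal A_s$ on $B$ by induction on rank. For a gateway, $\mathcal A_s=\{C\subseteq B:s\in C\}$. For any other state, $\mathcal A_s$ is the union of the families of its tight successors if P2 owns $s$, and their intersection if P1 owns $s$.

Thus $C\in\mathcal A_s$ means that P2 can force the play through $C$ when both players use only tight moves. The family does not depend on the allocation.

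**Lemma 2.** Let $X,Y\subseteq B$ and $U=B\setminus(X\cup Y)$. If $s\in W$ is unprotected, then $U\in\mathcal A_s$ and $Y\notin\mathcal A_s$.

*Proof.* We prove two claims by induction on $r(s)$. Both are immediate for gateways.

*If $Y\in\mathcal A_s$, then $s$ is lured.* At a P2 state, some tight successor is lured, and so has $r_Y\le r(s)-2$. At a P1 state, each successor is either tight and lured or has rank at most $r(s)-2$. In both cases $r_Y(s)\le r(s)-1$.

*If $U\notin\mathcal A_s$, then $s$ is protected.* At a P1 state, some tight successor $s'$ has $U\notin\mathcal A_{s'}$ and is protected. At a P2 state, all tight successors are protected. A greedy successor $s'$ that is not tight satisfies $r_Y(s')<r_Y(s)\le r(s)\le r(s')$, so it is protected by Lemma 1.

The lemma follows from the two claims and Lemma 1. ∎

Intuitively, an attacker with much control over the play can avoid traps, but that same control makes fake targets attractive to it.

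### 4.2 Reduction to a Problem on Set Families

A *split* is a partition $(X,Y,U)$ of an $m$-set into parts of sizes $M,N,u$. It is *bad* for an up-set $\mathcal A$ if $U\in\mathcal A$ and $Y\notin\mathcal A$. For a uniformly random split, put
$$\lambda(m,u,N)=\max_{\mathcal A\text{ an up-set}}\Pr[\,U\in\mathcal A,\ Y\notin\mathcal A\,].$$

To show that Lemma 2 loses nothing in the worst case, we build games from the following pieces.

**Definition 4 (Module).** Fix $m$ gateways, each leading only to a goal state. Let $\mathcal A$ be a nonempty up-set on them with $\emptyset\notin\mathcal A$. A *module* for $\mathcal A$ of length $L$ consists of

- a P1 state $s_C$ with successor set $C$, for each $C\in\mathcal A$;
- a P2 state $h$ whose successors are the states $s_C$;
- a *tail*, which is a directed path of $L$ further states leading to $h$.

Different modules share only the gateways and the goal. All their states have finite rank at least $2$.

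**Lemma 3.** Suppose that a module for $\mathcal A$ contains no decoy, that the set $U$ of gateways without decoys belongs to $\mathcal A$, and that $Y\cap B\notin\mathcal A$. Then no state of its tail is protected.

*Proof.* No $C\in\mathcal A$ is contained in $Y$. Hence $r_Y(s_C)=2$ for every $C$, and all moves from $h$ are greedy. P2 can move to $s_U$, all of whose successors are unprotected gateways. So $h$ and the tail are unprotected. ∎

**Theorem 1.** $\Gamma(m,M,N)=1-\lambda(m,u,N)$. Moreover, in every game with $m$ gateways, a uniformly random split of the gateways protects each state of $W$ with probability at least $\Gamma(m,M,N)$.

*Proof.* **($\ge$).** By Lemma 2, a random split protects each state with probability at least $1-\lambda$. Averaging over states gives a split of value at least $1-\lambda$.

**($\le$).** Let $\mathcal A$ attain $\lambda$. The sets containing a fixed point show that $\lambda\ge u/m>0$, so $\mathcal A$ is nonempty and $\emptyset\notin\mathcal A$. For every permutation $\sigma$ of the gateways, take $R$ modules for $\sigma(\mathcal A)$, each of length $L$.

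Let $(X',Y')$ be any allocation within the budget. Choose a split $(X,Y,U)$ with $X\supseteq X'\cap B$ and $Y\supseteq Y'\cap B$. This split is bad for $\sigma(\mathcal A)$ for exactly $\lambda\,m!$ permutations. At most $M+N$ modules contain a decoy. Since the families are up-sets, Lemma 3 applies to $(X',Y')$ in at least $\lambda R\,m!-M-N$ modules. Therefore
$$1-\mathsf{VoD}(X',Y')\ \ge\ \frac{L(\lambda R\,m!-M-N)}{m+R\,m!\,(L+1+|\mathcal A|)}.$$
The right side tends to $\lambda$ as $R,L\to\infty$. ∎

**Remark 1.** The proof of Lemma 2 is unchanged if $B$ is replaced by the states of any rank $j\ge1$ and $W$ by the states of finite rank at least $j$. Any narrow level of a game therefore gives the same guarantee for the states at or above that level, with $m$ equal to its size.

### 4.3 The Budget Threshold

We first record two monotonicity properties.

**Lemma 4.** On the range $m\ge u+N$, the quantity $\lambda(m,u,N)$ is non-increasing in $m$ and in $N$.

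*Proof.* For $m$, condition on a uniformly chosen element of $X$, and restrict the up-set to subsets of the other $m-1$ elements. For $N$, move a uniformly chosen element of $Y$ into $X$. A bad split remains bad. ∎

The next lemma extends the pairing in Katona's cycle argument to triples.

**Lemma 5.** Let $1\le u\le N$, $0\le K\le N$ and $n=u+N+K$. Suppose that $K=0$ or $3u\le n$. For $i\in\mathbb Z_n$, put
$$U_i=\{i,\dots,i+u-1\},\qquad Y_i=\{i+u,\dots,i+u+N-1\}.$$
For any up-set $\mathcal A$ on $\mathbb Z_n$, at most $u$ indices satisfy $U_i\in\mathcal A$ and $Y_i\notin\mathcal A$.

*Proof.* Call these indices bad. If $j-i$ is congruent to an integer in $[u,N]$, then $U_j\subseteq Y_i$, so $i$ and $j$ cannot both be bad. After a rotation, assume that $0$ is bad. Every other bad index then lies in
$$\{1,\dots,u-1\}\ \cup\ \{1-u,\dots,-1\}\ \cup\ J,\qquad J=\{j:N<j<n-N\}.$$

If $K=0$, then $J$ is empty. The candidates are covered by the pairs $\{t-u,t\}$ with $1\le t<u$, and each pair contains at most one bad index.

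If $3u\le n$, put $d=\lfloor(n-u)/2\rfloor$ and $d'=\lceil(n-u)/2\rceil$. Then $u\le d\le d'\le N$. The triple $\{t-u,t,t+d\}$ has cyclic gaps $u,d,d'$, so it contains at most one bad index. Since $N\ge d'\ge d$, we have $J\subseteq\{d+1,\dots,d+u-1\}$. Hence the $u-1$ triples with $1\le t<u$ cover all candidates. ∎

**Theorem 2.** Let $u=m-M-N\ge1$. The following statements hold.

(a) If $M+2N<m$, then $\Gamma=0$.

(b) If $M+2N\ge m$ and $M\le N$, then $\Gamma=(M+N)/m$.

(c) If $M+2N\ge m$ and $M>N$, then $\Gamma<(M+N)/m$ and
$$\frac2e\cdot\frac{u}{2N+u}\ \le\ 1-\Gamma\ \le\ \frac{u}{2N+u}.$$

*Proof.* We apply Theorem 1. Note that $M+2N\ge m$ is equivalent to $N\ge u$.

**(a).** Since $N<u$, every split is bad for $\{C:|C|\ge u\}$.

**(b).** We already know that $\lambda\ge u/m$. If $M=0$ or $3u\le m$, label the ground set by $\mathbb Z_m$ uniformly at random and apply Lemma 5 with $K=M$. Each of the $m$ rotations is a uniformly random split, and at most $u$ of them are bad. Thus $\lambda\le u/m$.

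In the remaining case, $2u\le m<3u$. Lemma 4 and Lemma 6 of the Appendix give
$$\lambda(m,u,N)\le\lambda(m,u,u)\le u/m.$$

**(c).** Lemma 4, followed by Lemma 5 with $K=N$, gives
$$\lambda(m,u,N)\le\lambda(2N+u,u,N)\le\frac{u}{2N+u}.$$

For the lower bounds, let $\mathcal O_t$ be the up-set of sets that meet a fixed $t$-set. A random split is bad for $\mathcal O_2$ with probability
$$\frac{u(u-1)+2uM}{m(m-1)},$$
which exceeds $u/m$ because $M>N$. This proves $\Gamma<(M+N)/m$.

Next, keep $u,N$ fixed, let $m'\to\infty$, and let $t/m'\to1-z$. On $m'$ points, the probability that a split is bad for $\mathcal O_t$ tends to $z^N(1-z^u)$. Put $c=N/u$ and choose $z^u=c/(c+1)$. By Lemma 4,
$$\lambda(m,u,N)\ge\frac{c^c}{(c+1)^{c+1}}.$$
By concavity of the logarithm,
$$(c+1)\ln(c+1)-c\ln c-1=\int_c^{c+1}\ln w\,dw\le\ln\left(c+\tfrac12\right).$$
Hence $\lambda\ge 2/(e(2c+1))$, as required. ∎

### 4.4 Budgets with More Traps than Fake Targets

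The family $\mathcal O_t$ belongs to an attacker state that chooses among $t$ gateways. We now show that these families are asymptotically extremal in part of regime (c).

**Theorem 3.** Let $x,y,p>0$ satisfy $x+y+p=1$, $y<x$ and $p\le y(1-y)^4$. If $m\to\infty$ with $M/m\to x$ and $N/m\to y$, then
$$\Gamma(m,M,N)\ \longrightarrow\ 1-\max_{t\in\{1,2,\dots\}}\big((1-y)^t-x^t\big).$$

*Proof.* Put
$$q=\frac p{1-y},\qquad \ell=-\ln(1-y),\qquad c=\frac{\ln(1-y)}{\ln(1-q)}.$$
The hypotheses give $q\le y(1-y)^3$ and $\ell<\ln2$. Since $-\ln(1-w)/w$ is increasing,
$$c\ge y/q\ge e^{3\ell}>1. \tag{1}$$
For real $\tau\ge0$, let
$$\varphi(\tau)=(1-y)^\tau-x^\tau=(1-y)^\tau\big(1-(1-q)^\tau\big).$$
This function increases up to $\tau^*=c\ln(1+1/c)/\ell>1$ and then decreases.

The probability that a split is bad for $\mathcal O_t$ tends to $\varphi(t)$. It remains to bound $\limsup\lambda$ by the maximum of $\varphi$ on the integers.

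**(Separating the two events).** Let $\mathcal A$ attain $\lambda$. Choose an $N$-set $Y_0$ that maximizes $\Pr[U\in\mathcal A\mid Y=Y_0]$. Let $Z$ be its complement, and let $n=m-N$. Write $\delta_i$ for the fraction of $i$-subsets of $Z$ outside $\mathcal A$. This fraction is non-increasing in $i$, and the maximal conditional probability equals $1-\delta_u$.

Put $v=\lfloor Nn/m-m^{2/3}\rfloor$. By Chebyshev's inequality, $|Y\cap Z|\ge v$ with probability $1-o(1)$. Given its size, $Y\cap Z$ is uniform in $Z$. Also, $Y\notin\mathcal A$ implies $Y\cap Z\notin\mathcal A$. Hence
$$\lambda\le(1-\delta_u)\,\delta_v+o(1),\qquad u/n\to q,\quad v/n\to y. \tag{2}$$

Pass to a subsequence along which $\lambda$ tends to its limit superior and $\delta_v\to\delta$. We may assume $\delta>0$. Write
$$\delta=(1-y)^\tau=(1-y)^t(1-y+yz^c),$$
where $t=\lfloor\tau\rfloor$ and $z\in(0,1]$.

For fixed real $a\ge0$ and $k/n\to w\in(0,1)$, we have
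$$\binom{n-a}{k}\Big/\binom nk\to(1-w)^a,\qquad \binom{n-1-a}{k-1}\Big/\binom nk\to w(1-w)^a. \tag{3}$$

**(Away from the maximum of $\varphi$).** For each $\tau'>\tau$, at least $\binom{n-\tau'}v$ of the $v$-subsets of $Z$ are eventually outside $\mathcal A$. All their subsets are also outside $\mathcal A$. Fact 1 and (3) give $\liminf\delta_u\ge(1-q)^\tau$, so $\lim\lambda\le\varphi(\tau)$ by (2). If $\tau^*\notin(t,t+1)$, this is at most $\max\{\varphi(t),\varphi(t+1)\}$.

**(Near the maximum).** Suppose that $t<\tau^*<t+1$. Then $t\ge1$. Write $z=(1-q)^\sigma$, so that $z^c=(1-y)^\sigma$. For each $\sigma'>\sigma$, eventually
$$\delta_v\binom nv\ge\binom{n-t-1}{v}+\binom{n-t-1-\sigma'}{v-1}.$$
A colexicographic initial segment of this size contains all $v$-subsets of $\{1,\dots,n-t-1\}$. It also contains at least $\binom{n-t-1-\sigma'}{v-1}$ sets with largest element $n-t$. Both parts of Fact 1 therefore give
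$$\delta_u\binom nu\ge\binom{n-t-1}{u}+\binom{n-t-1-\sigma'}{u-1}.$$
Letting $\sigma'\downarrow\sigma$ and using (2) and (3), we obtain
$$\lim\lambda\le\psi(z):=(1-y)^t(1-y+yz^c)(\alpha-\beta z),$$
where $\alpha=1-(1-q)^{t+1}$ and $\beta=q(1-q)^t$.

Since $\psi(0)=\varphi(t+1)$ and $\psi(1)=\varphi(t)$, it suffices to prove that $\psi$ is convex on $[0,1]$. We have
$$\psi''(z)=(1-y)^t\,yc\,z^{c-2}\big((c-1)\alpha-(c+1)\beta z\big)$$
and $\alpha\ge(t+1)\beta$. So it suffices to prove $c\ge1+2/t$.

From $\tau^*<t+1$, we get $(t+1)\ell>c\ln(1+1/c)\ge\ln2$. By (1), $c>2^{3/(t+1)}$. For $t\ge2$ this is enough, because $(1+2/t)^{t+1}$ is decreasing and equals $8$ at $t=2$. For $t=1$, it gives $c>2$, and thus $2\ell>2\ln(3/2)$. Then (1) yields $c>27/8>3$. ∎

**Remark 2.** Some restriction on $p$ beyond $p\le y$ is necessary. Take $p=y=9/40$ and the up-set of sets containing at least two of seven fixed points. The probability of a bad split tends to
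$$(1-y)^7+7y(1-y)^6-x^7-14yx^6-42y^2x^5>0.2997,$$
whereas $\max_t\varphi(t)=\varphi(3)<0.2992$.

### 4.5 Decoy Placement

Lemma 5 replaces the random split by a short list of candidates.

**Algorithm 1 (Rotation).** For each $K\in\{0,\min(M,N)\}$:

1. Put $M-K$ traps on arbitrary gateways.
2. Label the other $n=u+N+K$ gateways by $\mathbb Z_n$.
3. For each $i\in\mathbb Z_n$, put the fake targets on $Y_i$ and the remaining traps on $\mathbb Z_n\setminus(U_i\cup Y_i)$. Evaluate this allocation.

Return the best allocation found.

There are at most $2m$ evaluations. Each consists of two attractor computations, and so takes time linear in the size of the game.

**Corollary 1.** Suppose that $M+N<m\le M+2N$. Algorithm 1 returns an allocation of value at least $N/(N+u)\ge1/2$. If $N+\min(M,N)\ge2u$, the value is at least
$$1-\frac{u}{u+N+\min(M,N)}.$$

*Proof.* Take $K=0$ for the first bound and $K=\min(M,N)$ for the second. Apply Lemma 5 to $\mathcal A_s$ restricted to subsets of the labelled gateways. By Lemma 2, each $s\in W$ is unprotected in at most $u$ of the $n$ rotations. Now average over $s$. ∎

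In regime (b), the algorithm thus attains at least $\Gamma$ if $M=0$ or $M+N\ge2m/3$. In regime (c), it always attains at least $2N/(2N+u)$.

### 4.6 The Almost-Sure Winning Condition

Under the almost-sure criterion of [1, Section 4.5], P2 gives positive probability to every move that stays in its winning region. P1 must reach a decoy with probability one. The threshold then disappears.

**Proposition 2.** If $M+N<m$, there are games with $m$ gateways in which the optimal almost-sure value of deception is arbitrarily small.

*Proof.* Take $R$ modules of length $L$ for the family of all nonempty sets. Under any allocation, some gateway $b$ and at least $R-M-N$ modules have no decoy. From the tail of such a module, the play passes through $s_{\{b\}}$ and $b$ to the goal with positive probability. Let $R,L\to\infty$. ∎

## 5. Examples

### 5.1 Six Gateways

When $u=1$, only the number $t$ of singletons in the up-set matters, and $\mathcal O_t$ is the best up-set with that many. Therefore
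$$\lambda(m,1,N)=\max_{1\le t\le m}\ \frac tm\binom{m-t}{N}\Big/\binom{m-1}{N}.$$
Together with Theorem 2 and Proposition 1, this gives every value of $\Gamma$ for $m=6$.

| | $M=0$ | $M=1$ | $M=2$ | $M=3$ | $M=4$ | $M=5$ |
|---|---|---|---|---|---|---|
| $N=0$ | 0 | 0 | 0 | 0 | 0 | 0 |
| $N=1$ | 0 | 0 | 0 | 0 | 7/10 | 1 |
| $N=2$ | 0 | 0 | 2/3 | 4/5 | 1 | 1 |
| $N=3$ | 1/2 | 2/3 | 5/6 | 1 | 1 | 1 |
| $N=4$ | 2/3 | 5/6 | 1 | 1 | 1 | 1 |
| $N=5$ | 5/6 | 1 | 1 | 1 | 1 | 1 |

Replacing one of five traps by a fake target raises the guarantee from $0$ to $7/10$.

### 5.2 Comparison with Incremental Placement

Algorithm 2 of [1] adds decoys one at a time, each time maximizing the number of protected states. Let $m\ge3$ and $\mathcal A=\{C:|C|\ge2\}$. Take $R>M+N$ modules for $\mathcal A$, with $L$ larger than the total number of states outside the tails.

Suppose that no gateway has a decoy yet, and that every module with a decoy has a protected tail. By Lemma 3, a decoy on a gateway or in a used module protects no new tail state. A decoy at $h$ in an unused module protects $L+1$ new states. The algorithm therefore chooses an unused module and protects its whole tail, which preserves the supposition.

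Its final value is at most $(M+N+1)/R$, which tends to zero as $R$ grows. On the same games, Algorithm 1 achieves at least $1/2$ whenever $M+2N\ge m$.

## 6. Conclusion

We have determined which partial budgets guarantee a positive value of deception against a greedy attacker. The condition is $M+2N\ge m$, and the guarantee jumps there from zero to at least one half. It is exactly proportional to the budget if, in addition, at least half of the decoys are fake targets. Against the randomizing attacker of [1], no partial budget gives a guarantee.

Two questions remain. We have not found a closed form for $\Gamma$ throughout regime (c), whose boundary is the maximum cut problem for the Kneser graphs $K(m,N)$ with $m>3N$. It would also be useful to know whether the threshold survives when the attacker tolerates short detours.

## Appendix. A Cut Inequality for Kneser Graphs

**Lemma 6 (stated in [13]).** Let $2k\le m<3k$, and let $(U,V)$ be a uniformly random pair of disjoint $k$-subsets of an $m$-set. For every family $\mathcal A$, we have $\Pr[U\in\mathcal A,\ V\notin\mathcal A]\le k/m$.

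*Proof.* Let $g$ be the indicator of $\mathcal A$. Let $D(i)=\Pr[g(U)\ne g(U')]$ for a random pair of $k$-sets at distance $|U\setminus U'|=i$. We must show that $D(k)\le2k/m$. Put $d=m-2k$ and $\theta=d/k$. The case $d=0$ is trivial, so assume $0<d<k$.

For a pair at distance $d$, the complement $V$ of $U\cup U'$ is a $k$-set disjoint from both. If $g(U)\ne g(U')$, one of these values equals $g(V)$. Hence $D(d)\le2(1-D(k))$. It now suffices to prove $D(d)\ge\theta D(k)$, since then $D(k)\le2/(2+\theta)=2k/m$.

Write $(a)_n$ for the falling factorial and put $s=m-k=k+d$. We use the following facts about the Johnson scheme [16, 17]. The operators that average over sets at distance $i$ have common orthogonal eigenspaces, indexed by $0\le j\le k$. The eigenvalues are
$$E_j(i)=\sum_{n=0}^j(-1)^n\binom jn\frac{(i)_n\,(m-j+1)_n}{(k)_n\,(s)_n}. \tag{4}$$
For distinct points $a_1,b_1,\dots,a_j,b_j$, eigenspace $j$ contains the function
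$$U\mapsto\prod_{n=1}^j\big(\mathbf 1[a_n\in U]-\mathbf 1[b_n\in U]\big).$$

If $g_j$ is the projection of $g$ onto eigenspace $j$, then $D(i)=2\sum_j\|g_j\|^2(1-E_j(i))$. So it suffices to prove, for each $j$,
$$E_j(d)-\theta E_j(k)\le1-\theta. \tag{5}$$
For $j=0$ this is an equality.

For $j\ge1$, evaluate the eigenfunction at a set containing every $a_n$ and no $b_n$. A step of distance $d$ removes $d$ random elements and independently adds $d$ outside elements. Let $\pi_l$ be the probability that the retained $a_n$ are precisely a specified $l$ of them. Let $\beta_l$ be the probability that exactly $l$ of the $b_n$ are not added. The eigenfunction is nonzero after the step only when these two index sets coincide. Thus
$$E_j(d)=\sum_{l=0}^j(-1)^{j-l}\pi_l\beta_l,\qquad E_j(k)=(-1)^j\kappa,\qquad \kappa=\frac{(k)_j}{(s)_j}.$$
Here $\sum_l\beta_l=1$ and $\beta_0=\pi_0\kappa$. Also, $1-j(1-\theta)\le\pi_0\le\theta$, and $\pi_l\le1-\theta$ for $l\ge1$.

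**($j$ even).** We have $E_j(d)\le\pi_0^2\kappa+1-\theta\le\theta\kappa+1-\theta$, which is (5).

**($j$ odd, $j\ne3$).** Put
$$\rho=\frac1\kappa\sum_{l\text{ even}}\beta_l=\sum_{i\text{ odd}}\binom ji\frac{(d)_i}{(k-j+i)_i}.$$
Dropping the negative terms with $l\ge2$ shows that the left side of (5) is at most $(\theta-\pi_0^2)\kappa+(1-\theta)(1-\kappa\rho)$. So it is enough to prove
$$\theta-\pi_0^2\le(1-\theta)\rho. \tag{6}$$
For $j=1$, equality holds. In general, the term $i=1$ gives $\rho\ge j\theta$, so (6) holds if $j(1-\theta)\ge1$.

Otherwise $j\ge5$ and $\theta>1-1/j\ge4/5$. Each of the three factors of $(d)_3/(k-j+3)_3$ is at least $\theta$, because $d-n\ge\theta(k-2-n)$ for $n=0,1,2$. Therefore
$$\rho\ge j\theta+\binom j3\theta^3>j-1+2j(4/5)^3>2j-1.$$
On the other hand, $\pi_0^2\ge2\pi_0-1\ge1-2j(1-\theta)$. Hence $\theta-\pi_0^2\le(2j-1)(1-\theta)$, and (6) follows.

**($j=3$).** By (4),
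$$\frac{1-E_3(d)}d-\frac{1-E_3(k)}k=(k-d)\frac{(m-2)_2}{(k)_2(s)_2}\left(3-\frac{(s-3)(m-4)}{(k-2)(s-2)}\right).$$
Since $k\ge3$, $m\le3k-1$ and $s\le2k-1$, we have
$$3(k-2)(s-2)-(s-3)(m-4)\ge3(k-2)-(s-3)\ge k-2>0.$$
The displayed difference is thus positive, which gives (5). ∎
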